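# NEAR-EXACT TRACE NORM RELAXATION FOR RANK MINIMIZATION WITH AN INEXACT DISSIPATIVE EXTENDED LYAPUNOV EQUATION CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek matrices of least rank that solve the extended Lyapunov equation $AX+XA^\top+\sum_jW_jXW_j^\top+Q=0$ up to a given residual. Suppose that the equation is dissipative, that is, $A+A^\top+\sum_jW_j^\top W_j\prec0$, and that $Q\succeq0$. For every $s$, a trace norm relaxation with a suitable parameter has a positive semidefinite solution of rank at most $s$ whose residual is at most $(s+1)/(s+1-r)$ times that of any symmetric matrix of rank $r\le s$. This holds simultaneously in all unitarily invariant norms. The factor does not depend on the dimension, the number of terms or the condition number. If the linear transformation is also negative definite, the relaxation is convex, and the bound is achieved in polynomial time up to any prescribed additive error. For indefinite $Q$, a constant factor is obtained with rank $O(r\log(2\kappa))$, where $\kappa$ measures the conditioning, and this relaxation cannot avoid the logarithm. Exact rank minimization is NP-hard for dissipative equations in the Frobenius norm. Without dissipativity, the semidefinite problem is NP-hard to approximate within any constant factor in the spectral norm, even for stable equations and with an exponentially larger residual.

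**Key words.** Semidefinite rank minimization, Trace norm relaxation, Extended Lyapunov equation, Unitarily invariant norm, Semidefinite complementarity.

**AMS subject classifications.** 15A24, 15A60, 65F45, 90C22, 90C59.

## 1. Introduction.

Semidefinite rank minimization asks for a positive semidefinite matrix of least rank that fits given linear data. It is NP-hard, and the usual remedy is to replace the rank by the trace. Guarantees for this replacement mostly rest on restricted isometry conditions [25], which are hard to check for a given transformation and require it to be well conditioned on low-rank matrices. A second line of work, due to Mesbahi and Papavassilopoulos [22] and Parrilo and Khatri [24], uses instead the order structure of constraints from control.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices and $\mathcal S^n_+$ its positive semidefinite cone. For $A,W_1,\dots,W_d\in\mathbb R^{n\times n}$ and $Q\in\mathcal S^n$, put
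$$\mathcal L(X):=AX+XA^\top+\sum_{j=1}^dW_jXW_j^\top,\qquad \mathcal R(X):=\mathcal L(X)+Q .$$
The extended Lyapunov equation $\mathcal R(X)=0$ determines the covariances and Gramians of stochastic and bilinear systems [8]. For $d=1$ and $Q=BB^\top$, Luo and Xiu [20] proved that its positive semidefinite solutions, if there are any, have a least element. That element is the only minimizer of the rank, and of the Schatten $p$-norm for each $p\in(0,1]$.

The least rank, however, is usually $n$. If $X\succeq0$ is a solution and $Xv=0$, then the equation gives $B^\top v=0$ and $XW_j^\top v=0$, and hence $XA^\top v=0$. So $X$ is nonsingular whenever $(A,B)$ is controllable. In that case low rank is available only if a residual is tolerated, which leads to the model
$$(P_\eta)\qquad r(\eta):=\min\{\operatorname{rank}(X):\ \|\mathcal R(X)\|_u\le\eta,\ X\in\mathcal S^n_+\},$$
where $\|\cdot\|_u$ is a unitarily invariant norm. We also consider the least residual at a given rank, with indefinite matrices admitted:
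$$\rho_r:=\inf\{\|\mathcal R(Y)\|_u:\ Y\in\mathcal S^n,\ \operatorname{rank}(Y)\le r\}.$$
Clearly $\rho_{r(\eta)}\le\eta$. Replacing the rank by the trace in $(P_\eta)$ can produce rank $n$ where rank one suffices (Example 4.1). We use instead the relaxation
$$(R_\epsilon)\qquad \min\{\epsilon\|X\|_*-\langle\mathcal R(X),X\rangle:\ \|\mathcal R(X)\|\le\epsilon,\ X\in\mathcal S^n\},$$
where $\|\cdot\|_*$ is the trace norm and $\|\cdot\|$ the spectral norm. Two conditions will appear, both of which are eigenvalue tests:
$$(D)\qquad A+A^\top+\sum_jW_j^\top W_j\preceq-\alpha I\quad\text{for some }\alpha>0,$$
$$(M)\qquad \langle X,\mathcal L(X)\rangle<0\quad\text{for all }X\in\mathcal S^n\setminus\{0\}.$$
The dissipativity condition (D) is our main hypothesis. Every mean-square stable system satisfies it in the coordinates given by a quadratic Lyapunov function [8], and the residual is then measured in those coordinates. Condition (M) makes $(R_\epsilon)$ convex and is needed only for computation. It follows from (D) when the $W_j$ are normal, and in particular for the ordinary Lyapunov equation.

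Our main result is Theorem 3.2. Under (D) and for $Q\succeq0$, every $s<n$ admits a parameter $\epsilon$ and a solution $X\succeq0$ of $(R_\epsilon)$ such that
$$\operatorname{rank}(X)\le s,\qquad \|\mathcal R(X)\|_u\le\frac{s+1}{s+1-r}\,\rho_r\quad(0\le r\le s).\tag{1.1}$$
One matrix serves all $r$ and all unitarily invariant norms. Thus rank $(1+\delta)r(\eta)$ suffices for residual $(1+1/\delta)\eta$, however ill conditioned the equation is. In the spectral norm the relaxation is exact wherever $r(\eta)$ has a long enough plateau. We also prove a polynomial time version under (M), a guarantee for local optimization when the coefficients are symmetric, a logarithmic bound for indefinite $Q$, and two hardness results.

The closest earlier guarantees known to us depend on conditioning. For a convex objective with condition number $\kappa_f$, Axiotis and Sviridenko [2] match the best rank $r$ value, up to a fraction $\gamma$ of the initial gap, with rank $O(r(\kappa_f+\log(1/\gamma)))$. McRae [21] bounds the rank of the matrix Lasso under restricted isometry. The solutions of $(R_\epsilon)$ are fixed points of soft thresholding, for which Bachmayr and Schneider [3] obtain quasi-optimal ranks with constants that depend on the conditioning. For extended Lyapunov equations there are a priori bounds on low-rank approximability [5, 14, 17] and greedy methods [16], and for ordinary ones there are Riemannian methods [27]. We know of no earlier bound for extended Lyapunov equations that, like (1.1), compares with the best matrix of a given rank for the same data and is free of the condition number.

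Several of our ideas have scalar ancestors. The inequality $0\preceq\mathcal R(X)\preceq\epsilon I$ below is a matrix form of the Lewy–Stampacchia estimate for obstacle problems [19], and Lemma 2.2 is a form of $L^1$-accretivity [7]. Bounding the support of a solution by the total mass is familiar from partial balayage (see [26] for a recent use) and from $\ell_1$-regularized PageRank [9]. The trade-off in (1.1) has the same shape as that for unbalanced graph cuts [13]. The new step is Proposition 3.1, which compares the solution with an arbitrary low-rank matrix that need not commute with it.

Section 2 develops the basic properties of $\mathcal L$ and $(R_\epsilon)$. Section 3 proves the approximation theorems, and Section 4 shows where they cannot be improved. Section 5 concludes.

## 2. Preliminaries.

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and denote the Frobenius norm by $\|\cdot\|_F$. The singular values of $Z$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, and $\|Z\|_{(k)}:=\sum_{i\le k}\sigma_i(Z)$. Scalar functions act on symmetric matrices through their eigenvalues. In particular $Z=Z_+-Z_-$ and $|Z|=Z_++Z_-$, and $\mathcal T_\epsilon(Z)$ comes from $t\mapsto\operatorname{sgn}(t)(|t|-\epsilon)_+$, with $\operatorname{sgn}(0)=0$. All projections are orthogonal.

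**LEMMA 2.1** ([6]). *Let $Z,Z',G\in\mathcal S^n$ and $1\le k\le n$.*

*(i) The ratio $\|Z\|_{(k)}/k$ is nonincreasing in $k$.*

*(ii) If $\|G\|\le1$ and $\operatorname{rank}(G)\le g$, then $\langle G,Z\rangle\le\max\{1,g/k\}\|Z\|_{(k)}$.*

*(iii) If $\|Z\|_{(k)}\le c\|Z'\|_{(k)}$ for all $k$, then $\|Z\|_u\le c\|Z'\|_u$ for every unitarily invariant norm.*

**LEMMA 2.2.** *Assume (D), and let $D,G\in\mathcal S^n$.*

*(i) If $G$ is a projection with $GD=D_+$, then $\langle G,\mathcal L(D)\rangle\le-\alpha\operatorname{tr}(D_+)$.*

*(ii) If $\|G\|\le1$ and $GD=|D|$, then $\langle G,\mathcal L(D)\rangle\le-\alpha\|D\|_*$.*

*In particular $\|\mathcal L(D)\|_*\ge\alpha\|D\|_*$, so $\mathcal L$ is invertible.*

*Proof.* If $H,Z\succeq0$ and $HZ=0$, then
$$\langle H,\mathcal L(Z)\rangle=\sum_j\langle H,W_jZW_j^\top\rangle\ge0.\tag{2.1}$$
This is the Z-property of $-\mathcal L$ [11]. By (D), $\operatorname{tr}\mathcal L(Z)\le-\alpha\operatorname{tr}(Z)$ for $Z\succeq0$.

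In both parts, $I-G\succeq0$ annihilates $D_+$. Hence (2.1) gives
$$\langle G,\mathcal L(D_+)\rangle\le\operatorname{tr}\mathcal L(D_+)\le-\alpha\operatorname{tr}(D_+).$$
In (i), $G\succeq0$ annihilates $D_-$, so $-\langle G,\mathcal L(D_-)\rangle\le0$. In (ii), $I+G\succeq0$ annihilates $D_-$, so $-\langle G,\mathcal L(D_-)\rangle\le-\alpha\operatorname{tr}(D_-)$. Adding proves both parts. The last assertion follows from (ii) with $G=\operatorname{sgn}(D)$. $\square$

To relate (D) and (M), note that
$$\langle X,WXW^\top\rangle=\langle XW,WX\rangle\le\tfrac12\big(\|XW\|_F^2+\|WX\|_F^2\big).$$
Therefore
$$\langle X,\mathcal L(X)\rangle\le\Big\langle X^2,\ A+A^\top+\tfrac12\sum_j(W_j^\top W_j+W_jW_j^\top)\Big\rangle.\tag{2.2}$$
So (D) implies (M) if $\sum_jW_jW_j^\top=\sum_jW_j^\top W_j$. Both conditions hold if $\lambda_{\max}(A+A^\top)+\sum_j\|W_j\|^2<0$.

Expanding in an eigenbasis of $X$ shows that the objective of $(R_\epsilon)$ is nonnegative on the feasible set. It also shows that $X$ is feasible with value zero if and only if
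$$\|\mathcal R(X)\|\le\epsilon,\qquad\mathcal R(X)X=\epsilon|X|.\tag{2.3}$$
In this case $X$ and $\mathcal R(X)$ have a common eigenbasis. It follows that (2.3) is equivalent to $X=\mathcal T_\epsilon(X+\mathcal R(X))$. With $Z:=X+\mathcal R(X)$, it implies
$$\sigma_i(X)=(\sigma_i(Z)-\epsilon)_+,\qquad\sigma_i(\mathcal R(X))=\min\{\sigma_i(Z),\epsilon\}.\tag{2.4}$$

**PROPOSITION 2.3.** *Assume (D). For every $\epsilon\ge0$, problem $(R_\epsilon)$ is solvable and its solutions are characterized by (2.3). For every integer $0\le s<n$, there are $\epsilon\ge0$ and a solution $X$ of $(R_\epsilon)$ with*
$$\operatorname{rank}(X)\le s,\qquad\sigma_{s+1}(\mathcal R(X))=\epsilon.$$

*Proof.* Consider the continuous map $F(\epsilon,X):=X-\mathcal T_\epsilon(X+\mathcal R(X))$. At a zero of $F$, Lemma 2.2(ii) gives
$$\epsilon\operatorname{rank}(X)=\langle\operatorname{sgn}(X),\mathcal R(X)\rangle\le\|Q\|_*-\alpha\|X\|_*.$$
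Thus the zeros are bounded in $X$ uniformly in $\epsilon$, and they have $X=0$ when $\epsilon>\|Q\|_*$.

Fix any $\epsilon_1>\|Q\|_*$. The map $F(0,\cdot)=-\mathcal R$ is affine and invertible, so its degree on a large ball is $\pm1$. By the Leray–Schauder continuation theorem [18], a homotopy with a bounded zero set and nonzero degree has a connected set of zeros that meets both ends of the parameter interval. Let $\mathcal C$ be such a set for $[0,\epsilon_1]$. It meets every level $\epsilon\in[0,\epsilon_1]$, so the value zero is attained in $(R_\epsilon)$. Since $\epsilon_1$ can be arbitrarily large, the first assertion follows.

The function $\sigma_{s+1}(X+\mathcal R(X))-\epsilon$ is continuous on $\mathcal C$. It is nonnegative at $\epsilon=0$ and negative at $\epsilon=\epsilon_1$. Hence it vanishes at some point of $\mathcal C$, and (2.4) gives the second assertion. $\square$

For $Q\succeq0$ the relaxation is a semidefinite complementarity problem. Its case $\epsilon=0$ is the counterpart of [20, Proposition 2.6].

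**PROPOSITION 2.4.** *Assume (D), and let $Q\succeq0$ and $\epsilon\ge0$.*

*(i) If $X\succeq0$ and $\mathcal R(X)X=\epsilon X$, then $\mathcal R(X)\succeq0$.*

*(ii) A matrix $X$ solves $(R_\epsilon)$ if and only if*
$$X\succeq0,\qquad\epsilon I-\mathcal R(X)\succeq0,\qquad(\epsilon I-\mathcal R(X))X=0.\tag{2.5}$$

*Proof.* (i) The symmetric matrix $\mathcal R(X)$ acts as $\epsilon I$ on $\operatorname{ran}X$, so it leaves $\ker X$ invariant. For $v\in\ker X$,
$$v^\top\mathcal R(X)v=v^\top Qv+\sum_jv^\top W_jXW_j^\top v\ge0.$$

(ii) By (i), (2.5) implies (2.3). Conversely, assume (2.3), and let $G$ project onto $\operatorname{ran}X_-$. Lemma 2.2(i) with $D=-X$ gives
$$-\epsilon\operatorname{rank}(G)=\langle G,Q\rangle+\langle G,\mathcal L(X)\rangle\ge\alpha\operatorname{tr}(X_-).$$
Hence $X_-=0$, and (2.5) follows. $\square$

## 3. Main results.

The following comparison takes the place of the least element property. A competitor $Y$ of rank $r$ need not be comparable with $X\succeq0$ in the semidefinite order, but $X-Y$ has at most $r$ negative eigenvalues. We discard those directions and apply Lemma 2.2 on the rest.

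**PROPOSITION 3.1.** *Assume (D). Let $X\succeq0$ satisfy $\mathcal R(X)\succeq0$, and let $\Pi$ be a projection of rank $k$ with $\Pi X=X$. Suppose that an integer $1\le N\le k$ satisfies*
$$N\|\Pi\mathcal R(X)\Pi\|\le\langle\Pi,\mathcal R(X)\rangle.$$
*Then every $Y\in\mathcal S^n$ with $\operatorname{rank}(Y)\le r<N$ satisfies*
$$\langle\Pi,\mathcal R(X)\rangle\le\frac N{N-r}\,\|\mathcal R(Y)\|_{(k)}.$$

*Proof.* Put $R:=\mathcal R(X)$, $E:=\mathcal R(Y)$, $D:=X-Y$ and $t:=\langle\Pi,R\rangle$. The quadratic form of $D$ is nonnegative on $\ker Y$, so $\nu:=\operatorname{rank}(D_-)\le r$.

The space $\operatorname{ran}\Pi+\operatorname{ran}Y$ contains $\operatorname{ran}D$. Let $G$ project onto the orthogonal complement of $\operatorname{ran}D_-$ in this space. Then $GD=D_+$ and $\operatorname{rank}(G)\le k+r-\nu$. Since $\mathcal L(D)=R-E$ and $k\ge N$, Lemmas 2.2(i) and 2.1(ii) give
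$$\langle G,R\rangle\le\langle G,E\rangle\le\Big(1+\frac{r-\nu}N\Big)\|E\|_{(k)}.\tag{3.1}$$

Let $\Pi_0$ project onto $\operatorname{ran}\Pi\cap(\operatorname{ran}D_-)^\perp$. Then $\Pi_0\preceq G$, and $\Pi-\Pi_0$ projects onto a subspace of $\operatorname{ran}\Pi$ of dimension at most $\nu$. As $R\succeq0$,
$$\langle G,R\rangle\ge\langle\Pi_0,R\rangle\ge t-\nu\|\Pi R\Pi\|\ge\Big(1-\frac\nu N\Big)t.\tag{3.2}$$
Combining (3.1) and (3.2), and using $\nu\le r$, we obtain
$$t\le\Big(1+\frac r{N-\nu}\Big)\|E\|_{(k)}\le\frac N{N-r}\|E\|_{(k)}.\qquad\square$$

**THEOREM 3.2.** *Assume (D) and $Q\succeq0$. Every solution $X$ of $(R_\epsilon)$ satisfies $X\succeq0$ and $0\preceq\mathcal R(X)\preceq\epsilon I$. Suppose that $1\le N\le n$ and*
$$\operatorname{rank}(X)\le N,\qquad\sigma_N(\mathcal R(X))=\epsilon,\tag{3.3}$$
*as is the case for $N=\operatorname{rank}(X)$ when $X\ne0$. Then, for every unitarily invariant norm,*
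$$\|\mathcal R(X)\|_u\le\frac N{N-r}\,\rho_r\qquad(0\le r<N).\tag{3.4}$$
*Consequently, for every $0\le s<n$ there are $\epsilon\ge0$ and a solution of $(R_\epsilon)$ that satisfies (1.1) in all unitarily invariant norms.*

*Proof.* The first assertion is Proposition 2.4. Let $Y\in\mathcal S^n$ have rank at most $r<N$, and put $R:=\mathcal R(X)$ and $E:=\mathcal R(Y)$.

Let $k\ge N$. The range of $X$ lies in the eigenspace of the largest eigenvalue $\epsilon$ of $R$. So there is a projection $\Pi$ onto $k$ leading eigenvectors of $R$ with $\Pi X=X$. By (3.3),
$$\langle\Pi,R\rangle=\|R\|_{(k)}\ge N\epsilon=N\|\Pi R\Pi\|.$$
Proposition 3.1 gives $\|R\|_{(k)}\le\frac N{N-r}\|E\|_{(k)}$.

For $k<N$, the case just proved and Lemma 2.1(i) give
$$\|R\|_{(k)}=\frac kN\|R\|_{(N)}\le\frac N{N-r}\cdot\frac kN\|E\|_{(N)}\le\frac N{N-r}\|E\|_{(k)}.$$
Now Lemma 2.1(iii) yields (3.4). For the last assertion, take the solution from Proposition 2.3 and $N=s+1$. $\square$

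In the spectral norm, $\epsilon$ is the tolerance itself, and no search over the parameter is needed.

**COROLLARY 3.3.** *Assume (D) and $Q\succeq0$, and define $(P_\eta)$ with the spectral norm. For $0\le\eta<\epsilon$, every solution $X$ of $(R_\epsilon)$ is feasible for $(P_\epsilon)$ and satisfies*
$$r(\epsilon)\le\operatorname{rank}(X)\le\frac\epsilon{\epsilon-\eta}\,r(\eta).$$
*In particular, if $r(\eta)=r(\epsilon)$ for some $0\le\eta<\epsilon/(r(\epsilon)+1)$, then $X$ solves $(P_\epsilon)$ exactly.*

*Proof.* Feasibility and the lower bound follow from the first assertion of Theorem 3.2. Put $N:=\operatorname{rank}(X)$ and $r:=r(\eta)$. The upper bound is trivial if $N\le r$. Otherwise (3.4) gives $\epsilon\le N\eta/(N-r)$, which rearranges to that bound. Finally, $\epsilon r/(\epsilon-\eta)<r+1$ when $(r+1)\eta<\epsilon$. $\square$

Proposition 3.1 does not require $\mathcal R(X)\preceq\epsilon I$. It therefore also controls the stationary points of a factored formulation with only $ns$ variables.

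**THEOREM 3.4.** *Let $A$ and the $W_j$ be symmetric, and assume (D) and $Q\succeq0$. Let $0\le\eta<\epsilon$ and $s>\epsilon\, r(\eta)/(\epsilon-\eta)$, with $r(\eta)$ taken in the spectral norm. Define*
$$\varphi(X):=\epsilon\operatorname{tr}(X)-\langle Q,X\rangle-\tfrac12\langle X,\mathcal L(X)\rangle,\qquad f(U):=\varphi(UU^\top),\quad U\in\mathbb R^{n\times s}.$$
*If $\nabla f(U)=0$ and $\nabla^2f(U)\succeq0$, then $U$ minimizes $f$ globally and $UU^\top$ is the unique solution of $(R_\epsilon)$.*

*Proof.* Here $\mathcal L$ is self-adjoint, and (M) holds by (2.2). So $\varphi$ and the objective of $(R_\epsilon)$ are strictly convex, and $\nabla\varphi(X)=\epsilon I-\mathcal R(X)$.

Put $X:=UU^\top$ and $N:=\operatorname{rank}(X)$. The equation $\nabla f(U)=0$ gives $\mathcal R(X)X=\epsilon X$. Hence $\mathcal R(X)\succeq0$ by Proposition 2.4(i). If $N>r(\eta)$, apply Proposition 3.1 with $\Pi$ the projection onto $\operatorname{ran}X$ and $Y$ a solution of $(P_\eta)$. It gives $\epsilon\le N\eta/(N-r(\eta))$. So in all cases $N\le\epsilon\, r(\eta)/(\epsilon-\eta)<s$.

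We finish with the standard argument for rank-deficient points [15]. Choose a unit vector $w$ with $Uw=0$. For any $v\in\mathbb R^n$,
$$f(U+tvw^\top)=\varphi(X+t^2vv^\top)=f(U)+t^2v^\top(\epsilon I-\mathcal R(X))v+O(t^4).$$
Thus $\epsilon I-\mathcal R(X)\succeq0$, and (2.5) holds. These are also the optimality conditions for $\varphi$ on $\mathcal S^n_+$. $\square$

For $\epsilon=2\eta>0$, the width $s=2r(\eta)+1$ is enough. By comparison, the guarantee of Zhang [28] for a general strongly convex objective requires a width above $\frac14(\kappa_f-1)^2$ times the rank of the minimizer.

We next allow an arbitrary $Q\in\mathcal S^n$. Under (D), put
$$\beta:=2\|A\|+\Big\|\sum_jW_jW_j^\top\Big\|,\qquad\kappa:=\beta/\alpha,\qquad\ell:=\lceil\log_2(1+16\kappa)\rceil,$$
so that $\|\mathcal L(X)\|\le\beta\|X\|$ on $\mathcal S^n$. Now $X$ may be indefinite, and counting the negative eigenvalues of $X-Y$ no longer suffices. We replace the count by a displacement rank estimate of the kind used in [4].

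**LEMMA 3.5.** *Let $X,D\in\mathcal S^n$ with $\operatorname{rank}(X-D)\le r$, and let $t>0$. Let the columns of $U$ be orthonormal eigenvectors of $D$ with eigenvalues in $(t,2t]$. Let the columns of $V$ be orthonormal eigenvectors of $X$ with nonpositive eigenvalues. Then $\|U^\top V\|_F^2\le9r/8$.*

*Proof.* Write $(D-\frac32tI)U=U\Lambda$ and $(X-\frac32tI)V=VM$ with $\Lambda$ and $M$ diagonal. Then $\|\Lambda\|\le t/2$ and $\|M^{-1}\|\le2/(3t)$. For $C:=U^\top V$, the matrix $\Lambda C-CM=U^\top(D-X)V$ has rank at most $r$. So does $C-\Lambda CM^{-1}$, and therefore $\sigma_{i+r}(C)\le\sigma_i(C)/3$ for all $i$. Since $\|C\|\le1$, we get $\|C\|_F^2\le r\sum_{j\ge0}9^{-j}=9r/8$. $\square$

**THEOREM 3.6.** *Assume (D), and let $Q\in\mathcal S^n$. Let $X$ solve $(R_\epsilon)$, and let $N$ satisfy (3.3). If $N>24\ell r$, then*
$$\|\mathcal R(X)\|_u\le10\rho_r$$
*for every unitarily invariant norm. Consequently, for every $0\le s<n$ there are $\epsilon\ge0$ and a solution of rank at most $s$ that satisfies this bound for all $r\le s/(24\ell)$.*

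*Proof.* The case $\epsilon=0$ is trivial, so we scale $X$ and $Q$ to have $\epsilon=1$. Let $Y\in\mathcal S^n$ have rank at most $r$, and put $R:=\mathcal R(X)$, $E:=\mathcal R(Y)$ and $D:=X-Y$. Note that $r<N/24$.

*Step 1: we show that $N\le\frac{25}6\|E\|_{(N)}$.* Put $\tau:=1/(8\beta)$ and $F:=\mathcal T_\tau(D)$. Then
$$\mathcal L(F)=R-E-H,\qquad H:=\mathcal L(D-F),\qquad\|H\|\le\tfrac18 .$$
Let $(\lambda_i,u_i)$, $i=1,\dots,m$, be the orthonormal eigenpairs of $D$ with $|\lambda_i|>\tau$. Thus $m=\operatorname{rank}(F)\le N+r$. Put
$$\delta_i:=1-\operatorname{sgn}(\lambda_i)u_i^\top Ru_i\in[0,2].$$

The eigenspaces of $R$ for $1$ and $-1$ have total dimension at least $N$. Intersecting each with $\ker F$, we find $(N-2m)_+$ orthonormal vectors $w_j\in\ker F$ with $Rw_j=\pm w_j$. With the corresponding signs, define
$$G:=\operatorname{sgn}(F)+\sum_j\pm w_jw_j^\top.$$
Then $\|G\|\le1$ and $GF=|F|$. The rank $g=m+(N-2m)_+$ of $G$ lies between $N/2$ and $N+r$. Moreover, $\langle G,R\rangle=g-\sum_i\delta_i$ and $\langle G,H\rangle\le g/8$. Lemma 2.2(ii), applied to $F$, gives
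$$\tfrac78g\le\langle G,E\rangle+\sum_{i=1}^m\big(\delta_i-\alpha(|\lambda_i|-\tau)\big).\tag{3.5}$$

The terms with $|\lambda_i|>\tau+2/\alpha=(1+16\kappa)\tau$ are negative and may be dropped. Each remaining term is at most $\delta_i$, and its $|\lambda_i|$ lies in one of the $\ell$ intervals $(2^j\tau,2^{j+1}\tau]$, $0\le j<\ell$.

Let the columns of $V$ be an orthonormal eigenbasis for the nonpositive spectral subspace of $X$. By (2.3), $I-R\preceq2VV^\top$. So $\delta_i\le2\|V^\top u_i\|^2$ when $\lambda_i>0$. By Lemma 3.5, the positive $\lambda_i$ in one interval contribute at most $9r/4$. The same argument for $-X$, $-D$ and $-R$ covers the negative $\lambda_i$. Hence the sum in (3.5) is at most $\frac92\ell r\le\frac3{16}N$. With Lemma 2.1(ii) we obtain
$$\tfrac7{16}N\le\tfrac{25}{24}\|E\|_{(N)}+\tfrac3{16}N,$$
which is the claim.

*Step 2: we bound $\|R\|_{(k)}$ for every $k$.* For $k\le N$, Step 1 and Lemma 2.1(i) give $\|R\|_{(k)}=k\le\frac{25}6\|E\|_{(k)}$.

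Let $k>N$. From a common eigenbasis of $X$ and $R$, choose $k$ vectors on which $|R|$ is largest, including those that span $\operatorname{ran}X$. The other chosen vectors lie in $\ker X$. Let $\mathcal V_+$ and $\mathcal V_-$ be the spans of those among them on which $R$ is nonnegative and negative, respectively. Let $\Pi_\pm$ project onto $\mathcal V_\pm\cap\ker Y$. These spaces lie in $\ker D$ and have codimension at most $r$ in $\mathcal V_\pm$.

The matrix $G':=\operatorname{sgn}(D)+\Pi_+-\Pi_-$ satisfies $\|G'\|\le1$, $G'D=|D|$ and $\operatorname{rank}(G')\le k+r$. Since $\|R\|\le1$,
$$\langle G',R\rangle\ge-(N+r)+\big(\|R\|_{(k)}-N-2r\big).$$
On the other hand, Lemmas 2.2(ii) and 2.1(ii) give $\langle G',R\rangle\le\langle G',E\rangle\le\frac{25}{24}\|E\|_{(k)}$. Using Step 1, we get
$$\|R\|_{(k)}\le\tfrac{17}8N+\tfrac{25}{24}\|E\|_{(k)}\le\tfrac{475}{48}\|E\|_{(k)}\le10\|E\|_{(k)}.$$
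Lemma 2.1(iii) proves the bound, and Proposition 2.3 gives the last assertion. $\square$

Under (M), the guarantees of Theorems 3.2 and 3.6 can be realized by an algorithm.

**THEOREM 3.7.** *Let the data be rational and satisfy (D) and (M). Given $0\le s<n$ and a rational $\gamma\in(0,1)$, one can compute, in time polynomial in the input length and $\log(1/\gamma)$, a rational $\hat X\in\mathcal S^n$ of rank at most $s$ with the following properties. For every unitarily invariant norm with $\|e_1e_1^\top\|_u=1$:*

*(i) if $Q\succeq0$, then $\hat X\succeq0$ and $\|\mathcal R(\hat X)\|_u\le\frac{s+1}{s+1-r}\rho_r+\gamma$ for all $r\le s$;*

*(ii) for any $Q$, $\|\mathcal R(\hat X)\|_u\le10\rho_r+\gamma$ for all $r\le s/(24\ell)$.*

*Proof.* Take the largest $\alpha$ in (D), and the largest $\mu$ with $-\langle X,\mathcal L(X)\rangle\ge\mu\|X\|_F^2$ on $\mathcal S^n$. Both are least eigenvalues of rational positive definite forms, so $\log(1/\alpha)$ and $\log(1/\mu)$ are polynomially bounded.

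The objective of $(R_\epsilon)$ is strongly convex. On the feasible set it is at least $\mu\|X-X_\epsilon\|_F^2$, where $X_\epsilon$ is the unique solution. The feasible set lies between the spectral norm balls of radii $\epsilon/\beta$ and $n\epsilon/\alpha$ about $-\mathcal L^{-1}(Q)$. Hence, for rational $\epsilon>0$, the ellipsoid method [12] computes $X_\epsilon$ to any accuracy in time polynomial in the input length and the number of digits required.

Write $\mathcal R(X_\epsilon)=\epsilon S_\epsilon$, where by (2.3) $S_\epsilon$ can be taken to be a subgradient of the trace norm at $X_\epsilon$. For $D:=X_\epsilon-X_{\epsilon'}$, monotonicity of subgradients gives
$$\mu\|D\|_F^2\le-\epsilon\langle S_\epsilon-S_{\epsilon'},D\rangle-(\epsilon-\epsilon')\langle S_{\epsilon'},D\rangle\le\sqrt n\,|\epsilon-\epsilon'|\,\|D\|_F.$$
So $h(\epsilon):=\sigma_{s+1}(X_\epsilon+\mathcal R(X_\epsilon))-\epsilon$ is Lipschitz with constant $1+(1+\beta)\sqrt n/\mu$. Also $h(0)\ge0$, and $h(\epsilon)<0$ for $\epsilon>\|Q\|_*$.

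Given $\theta>0$, apply bisection. Evaluate $h$ at each midpoint to accuracy $\theta/4$, and stop when the estimate has modulus at most $\theta/2$. Until then the estimated signs are correct. After polynomially many steps we obtain $\epsilon>0$ with $|h(\epsilon)|\le\theta$. Put $X:=X_\epsilon$. By (2.4), $\sigma_{s+1}(X)\le\theta$.

If $h(\epsilon)>0$, then (3.3) holds with $N=\operatorname{rank}(X)\ge s+1$. If $h(\epsilon)\le0$, then $\operatorname{rank}(X)\le s$ and $\sigma_{s+1}(\mathcal R(X))\ge\epsilon-\theta$. In this second case, work in a common eigenbasis of $X$ and $\mathcal R(X)$. Move each of the $s+1$ eigenvalues of $\mathcal R(X)$ of largest modulus to $\epsilon$ if it is nonnegative, and to $-\epsilon$ otherwise. This adds a matrix $\Delta$ with $\|\Delta\|\le\theta$, and $\Delta\succeq0$ if $Q\succeq0$. For the constant term $Q+\Delta$, the matrix $X$ satisfies (2.3), and (3.3) with $N=s+1$. The change does not decrease the residual norm of $X$, and it increases $\rho_r$ by at most $n\theta$.

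In either case, Theorems 3.2 and 3.6 give the asserted bounds for $X$ with additive error at most $(n+10)n\theta$. Now compute $X$ to accuracy $\theta$ and keep its $s$ eigenvalues of largest modulus, discarding negative ones if $Q\succeq0$. Round the result in factored form. This produces $\hat X$ of rank at most $s$ with $\|\hat X-X\|\le4\theta$, which changes the residual norm by at most $4n\beta\theta$. It suffices to take $\theta\le\gamma/(n(n+10+4\beta))$. $\square$

## 4. Sharpness and hardness.

We begin with three examples, all with $d=0$. The first explains the choice of relaxation. The other two show that, for this relaxation, the factor in Theorem 3.2 and the logarithm in Theorem 3.6 are best possible.

**EXAMPLE 4.1.** Let $A=-\frac12\operatorname{Diag}(\delta,1,\dots,1)$ and $Q=\operatorname{Diag}(1,\delta,\dots,\delta)$ with $\delta>0$. Minimize $\operatorname{tr}(X)$ subject to $\|\mathcal R(X)\|_F\le1/2$. In terms of $R=\mathcal R(X)$, this maximizes $R_{11}/\delta+\sum_{i>1}R_{ii}$. So the optimal residual is $c\operatorname{Diag}(1/\delta,1,\dots,1)$ with $0<c\le\delta/2$. The unique minimizer is therefore positive definite, and it is also the minimizer over $\mathcal S_+^n$. Yet the rank one matrix $e_1e_1^\top/\delta$ has residual $\delta\sqrt{n-1}$, which tends to zero with $\delta$.

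**EXAMPLE 4.2.** Let $n=N$, $A=-I/2$ and $Q=\epsilon I$ with $\epsilon>0$. The solution of $(R_\epsilon)$ is $X=0$, and (3.3) holds. In the trace norm its residual is $N\epsilon$, while $\rho_r=(N-r)\epsilon$. So (3.4) is an equality for every $r<N$.

**EXAMPLE 4.3.** Let $0<q\le1/2$ and $m\ge1$. With indices $i,j=0,\dots,m$, put
$$X_0:=\big[q^{i+j}\min\{i,j\}\big],\qquad Y_0:=\big[q^{i+j}j\big],\qquad Z:=\sum_{i<m}e_ie_{i+1}^\top,\qquad\Delta:=\operatorname{Diag}(q^{2i+1}).$$
Then $Y_0$ has rank one. The matrix $X_0$ is positive semidefinite of rank $m$, and $P:=Z^\top Z$ projects onto its range. Comparing entries gives
$$D_0:=X_0-Y_0=-\Delta Z(I-qZ)^{-2}.$$
The matrix $K:=\Delta^{-1}Z-Z^\top\Delta^{-1}$ is skew-symmetric. Since $\Delta^{-1}Z\Delta=q^2Z$,
$$KD_0=(P-q^2Z^2)(I-qZ)^{-2}.$$
It follows that $\|KD_0-P\|\le2q/(1-q)^2\le8q$. Also $\|D_0\|\le4q$.

Write $\tilde C:=\begin{bmatrix}0&C\\C^\top&0\end{bmatrix}$, and take $A:=\operatorname{Diag}(K,0)-I/2$. Then (D) and (M) hold, with $\alpha=1$ and $\kappa\le3q^{-2m}$. Moreover, $\mathcal L$ maps $\tilde C$ to the matrix of the same form built from $(K-I)C$.

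Set $Q:=\tilde P-\mathcal L(\tilde X_0)$. Then $\mathcal R(\tilde X_0)=\tilde P$ and $\tilde P\tilde X_0=|\tilde X_0|$. So $\tilde X_0$ is the solution of $(R_1)$. It has rank $2m\ge\log(\kappa/3)/\log(1/q)$, and its residual has spectral norm $1$. But $\tilde Y_0$ has rank two, and
$$\|\mathcal R(\tilde Y_0)\|=\|P-KD_0+D_0\|\le12q.$$
Fix $q$ small and let $m$ grow. This shows that $\ell$ cannot be replaced by $o(\log\kappa)$ in Theorem 3.6, whatever constant replaces $10$.

Finally, unless P = NP, every polynomial time method must lose something against the optimum, and stability cannot replace (D).

**THEOREM 4.4.** *Let the data be rational, with $d$ part of the input.*

*(i) In the Frobenius norm, deciding whether $r(\eta)\le1$ is NP-hard, even when (D) and (M) hold and $Q=I$.*

*(ii) Fix $C\ge1$ and use the spectral norm. Consider equations for which all eigenvalues of $\mathcal L$ are negative, (M) holds, and $Q\succeq0$ has rank one. Unless P = NP, no polynomial time algorithm finds, for all such equations, a matrix $X\succeq0$ with*
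$$\|\mathcal R(X)\|\le1/2,\qquad\operatorname{rank}(X)\le C\,r(2^{-n}).$$

*Proof.* (i) Let $\Gamma$ be the adjacency matrix of a $k$-regular graph on $n\ge2$ vertices with clique number $\omega$. Deciding whether $\omega\ge w$ is NP-hard, because the independent set problem is NP-hard for cubic graphs [10].

Put $c:=n^3$, $A:=-cI/2$ and $Q:=I$. Use one matrix $W=e_ie_j^\top$ for each ordered pair of adjacent vertices. Then $\sum W^\top W=\sum WW^\top=kI$, so (D) and (M) hold.

For a unit vector $v$, put $x_i:=v_i^2$ and $Z_v:=-\mathcal L(vv^\top)=cvv^\top-\operatorname{Diag}(\Gamma x)$. Then
$$\operatorname{tr}(Z_v)=c-k,\qquad\|Z_v\|_F^2=c^2-2c\,x^\top\Gamma x+\|\Gamma x\|^2.$$
The minimum of $\|I-tZ_v\|_F^2$ over $t$ is $n-(c-k)^2/\|Z_v\|_F^2$, and it is attained at some $t>0$. Hence $\rho_1$ is attained by a positive semidefinite matrix, and
$$\rho_1^2=n-(c-k)^2/z,\qquad z:=\min_{\|v\|=1}\|Z_v\|_F^2.$$
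By the Motzkin–Straus theorem [23], the maximum of $x^\top\Gamma x$ on the standard simplex is $1-1/\omega$. Since $\|\Gamma x\|^2\le n$,
$$c^2-2c+2c/\omega\le z\le c^2-2c+2c/\omega+n.$$
For $\omega=1,\dots,n$, these intervals are separated by gaps longer than $n$. So one can compute a rational $\eta$ of polynomial length such that $\omega\ge w$ if and only if $r(\eta)\le1$.

(ii) Consider an integer system $a_i^\top x=b_i$, $i=1,\dots,m$, with $x\in\mathbb R^p$. Let $\mathrm{OPT}$ be the least number of violated equations. Approximating $\mathrm{OPT}$ within any constant factor is NP-hard [1]. We may assume $\mathrm{OPT}\ge1$.

By Cramer's rule, one can compute an integer $H\ge1$ of polynomial length with two properties. Every consistent subsystem has a solution of norm at most $H$. In every inconsistent subsystem, each $x$ violates some equation by more than $1/H$. Put
$$n:=1+p+m,\qquad\delta:=2^{-n}/(3H),\qquad T:=H/\delta,\qquad c_i:=(-\delta b_i,a_i)\in\mathbb R^{1+p}.$$
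Split $\mathbb R^n=\mathbb R^{1+p}\oplus\mathbb R^m$. Let $e_0$ be the first coordinate vector, and let $f_1,\dots,f_m$ be the coordinate vectors of the second summand. With $g:=T^2\sum_i\|c_i\|^2$ and $\lambda:=1+g^2$, define
$$A:=-\tfrac12\operatorname{Diag}(I,\lambda I),\qquad W_i:=Tf_ic_i^\top,\qquad Q:=e_0e_0^\top.$$
The blocks of $\mathcal R(X)$ are
$$R_{11}=e_0e_0^\top-X_{11},\qquad R_{12}=-\tfrac{1+\lambda}2X_{12},\qquad R_{22}=T^2\operatorname{Diag}(c_i^\top X_{11}c_i)-\lambda X_{22}.$$
Thus $\mathcal L$ is block triangular with negative eigenvalues. It satisfies (M), because the coupling term in $\langle X,\mathcal L(X)\rangle$ is at most $g\|X_{11}\|_F\|X_{22}\|_F$ and $\lambda>g^2/4$.

Take an optimal $x$ with $\|x\|\le H$, and put $v:=(1,\delta x)$. The positive semidefinite matrix
$$vv^\top\oplus\lambda^{-1}T^2\operatorname{Diag}\big((c_i^\top v)^2\big)$$
has rank $1+\mathrm{OPT}$. Its residual has norm $\|e_0e_0^\top-vv^\top\|\le3\delta H=2^{-n}$. Hence $r(2^{-n})\le2\,\mathrm{OPT}$.

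Conversely, let $X\succeq0$ with $\|\mathcal R(X)\|\le1/2$, and put $J:=\{i:T^2c_i^\top X_{11}c_i>1/2\}$. The formula for $R_{22}$ shows that the principal submatrix of $X_{22}$ indexed by $J$ is positive definite. So $|J|\le\operatorname{rank}(X)$.

The formula for $R_{11}$ gives $\xi:=e_0^\top X_{11}e_0\ge1/2$. Define $y$ by $X_{11}e_0=\xi(1,\delta y)$. For $i\notin J$, the Cauchy–Schwarz inequality gives
$$\xi^2\delta^2(a_i^\top y-b_i)^2=(c_i^\top X_{11}e_0)^2\le\xi/(2T^2).$$
Thus $|a_i^\top y-b_i|\le1/H$. The equations outside $J$ are therefore consistent, and $\mathrm{OPT}\le\operatorname{rank}(X)$. An algorithm as in (ii) would thus approximate $\mathrm{OPT}$ within the factor $2C$. $\square$

## 5. Conclusions.

For dissipative extended Lyapunov equations with a positive semidefinite constant term, one trace norm relaxation nearly attains the best trade-off between rank and residual. It does so in all unitarily invariant norms at once, with a factor determined by the two ranks alone. This carries the exact relaxation theory of [20, 22] to a setting with a residual tolerance, where low rank is available and exact minimization is NP-hard.

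Two questions remain open. The approximation bounds need only (D), whereas our polynomial time algorithm also needs (M), and we do not know whether (M) can be removed. For indefinite $Q$, Example 4.3 concerns only the relaxation $(R_\epsilon)$, so another polynomial time method might avoid the logarithm.
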